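# Gating Makes Multi-head Attention Polynomially Learnable: An Exponential Separation in the Number of Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated attention has been argued to be exponentially more sample-efficient than multi-head self-attention. The existing lower bound, however, comes from a redundancy in the parametrization, and the existing upper bounds do not control the dependence on the size of the layer. We prove a separation that has neither limitation, for Gaussian tokens and a noisy scalar response. There are identifiable ungated layers with $H$ heads and orthonormal value vectors for which estimating a single value vector to constant accuracy takes $e^{\Omega(H)}$ samples. Applying a nonlinearity to the queries, the keys or the final output does not remove this obstruction. If it is applied to the values or to the output of each head, least squares recovers every parameter from a number of samples polynomial in the dimension, the number of heads, the context length and the condition number. No separation between the attention patterns of different heads is required. For value gating we also give a polynomial-time algorithm, under one further genericity condition. The upper bounds rest on a differential operator that annihilates every ungated layer and isolates single channels of a gated one.

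## 1 Introduction

A multi-head attention layer adds up the outputs of its heads, and apart from the softmax each head is linear [1]. Qiu et al. [2] inserted a gate at five positions in this layer: after the scaled dot-product attention (SDPA) output (G1), the values (G2), the keys (G3), the queries (G4), or the output projection (G5). The first two gave the largest gains.

Nguyen et al. [3] proposed a statistical explanation. They modelled the gate by a nonlinear activation and wrote the layer as a hierarchical mixture of experts (HMoE). They concluded that parameter recovery takes polynomially many samples with a gate at G1 or G2, and exponentially many without one.

Their analysis leaves both halves of this comparison open. An ungated head depends on its value and output matrices only through their product. The lower bound in [3] perturbs the factors while essentially preserving the product, so it detects a redundancy that no amount of data can resolve. The upper bounds are proved by contradiction and compactness, and their constants could grow arbitrarily fast with the size of the layer. We ask whether the separation survives once the redundancy is removed and the size of the layer is counted.

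**Contributions.** We show that it does, and that the gap is exponential in the number of heads (Table 1).

*1. An exponential lower bound for identifiable layers.* Recovering the heads of an ungated layer can take $e^{\Omega(H)}$ samples, although the heads are polynomially separated and the value vectors are orthonormal. The same holds with a gate at G3, G4 or G5 (Theorem 1).

*2. Fully polynomial sample complexity of gated attention.* With a gate at G1 or G2, the parameters are a Lipschitz function of the regression function, with a polynomial constant (Theorem 2). This covers the weights used in the lower bound. It also covers coinciding heads, sharply peaked attention and an unknown number of heads. Together the two theorems classify all five gate positions.

*3. A polynomial-time algorithm.* Under a genericity condition on the key spaces, a layer gated at G2 can be recovered from noisy random examples in polynomial time (Theorem 3).

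**Notation.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors, and $\sigma_k$ is the $k$-th largest singular value. The $L^p$ norm under the token distribution is $\|\cdot\|_p$. We put $u\wedge v=uv^\top-vu^\top$ and $\operatorname{sig}(t)=1/(1+e^{-t})$. Positive constants $C,c_0$ depend only on the activation $\varphi$ and on the constant $R$ in (A.1), and may change from line to line.

## 2 Related Work

**Gated attention and mixtures of experts.** Estimation rates for attention have been derived from its mixture-of-experts form in [3, 4, 5]. These works fix the architecture and let the sample size grow. Other accounts of gating concern attention sinks and the ability of a head to abstain [6, 7]. Zucker et al. [8] obtain minimax rates that depend on the number of heads. Their model has no softmax normalization, and their target is the summed interaction kernel rather than the individual heads.

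**Learning multi-head attention.** Chen and Li [9] learn a non-degenerate ungated layer from noiseless random examples in time $(dN)^{O(H^3)}$. They also prove worst-case computational lower bounds, whereas Theorem 1 is information-theoretic. With chosen queries, recovery is known for one head [10], for many heads [11], and from Hessians for orthogonal heads [12]. Kim and Kim [11] prove that ungated heads are identifiable after equal score matrices are merged. Their stability constant depends on the instance, and they show that distinctness of the heads alone does not bound it.

**Techniques.** Our operator is the one in John's equation for the X-ray transform [13], known in invariant theory as Cayley's $\Omega$-process. Removing ridge functions by differentiation is classical [14], and Gaussian integration by parts is a standard way to estimate derivatives of a network [15]. The lower bound is in the spirit of those for super-resolution [16]. The algorithm splits a sum of subspaces by solving commutation equations, an idea developed for noisy data by Chandra et al. [17] and applied to ungated heads in [12]. To our knowledge, the identities in Lemma 1 and their use to separate gated channels are new.

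## 3 Preliminaries

**Table 1.** Worst-case cost of parameter recovery. The lower bounds hold at constant accuracy with $d,N,\kappa=O(H)$. The number of heads satisfies $H\le d$.

| Gate position | Samples | Time | Theorems |
|---|---|---|---|
| None, G3, G4 or G5 | $e^{\Omega(H)}$ | $e^{\Omega(H)}$ | 1 |
| G2 (Setting I) | $\operatorname{poly}(d,N,\kappa)\,\widetilde O(\epsilon^{-2})$ | polynomial under (A.5) | 2, 3 |
| G1 (Setting II) | $\operatorname{poly}(d,N,\kappa)\,\widetilde O(\epsilon^{-2})$ | open | 2 |

**Multi-head self-attention.** Let $X=(x_0,\dots,x_N)$ be tokens in $\mathbb R^d$. As in [3], we study one entry of the output matrix, and we call its query token $x_0$.

A *channel* is one value coordinate of one head. Channel $c\in[m]$ has a value vector $v_c\in\mathbb R^d$, which is a column of $W_V$, and an output weight $\omega_c$, which is an entry of $W_O$. Its score matrix is the matrix $M_c=W_QW_K^\top/\sqrt{d_k}$ of its head. Define

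$$
u_c=M_c^\top x_0,\qquad s_{c,j}=u_c^\top x_j,\qquad t_{c,j}=v_c^\top x_j,\qquad p_{c,j}=\frac{e^{s_{c,j}}}{\sum_{l=0}^N e^{s_{c,l}}},\qquad z_c=\sum_{j=0}^Np_{c,j}t_{c,j}.
$$

A layer is described by its mixing measure $G=\sum_c\omega_c\delta_{(M_c,v_c)}$. Without a gate it computes $f_G=\sum_c\omega_cz_c$.

**Gated attention.** Fix $b\neq0$. Let $\varphi(t)$ be $\operatorname{sig}(t+b)$, $\tanh(t+b)$ or $\operatorname{softplus}(t+b)$, the activations considered in [3]. The two settings of that paper are

$$
\text{Setting I (G2):}\quad f_G=\sum_c\omega_c\sum_jp_{c,j}\,\varphi(t_{c,j}),\qquad\qquad \text{Setting II (G1):}\quad f_G=\sum_c\omega_c\,\varphi(z_c).
$$

A gate at G3 or G4 applies $\varphi$ entrywise to the keys or the queries. A gate at G5 applies it to the ungated output.

**Relation to HMoE.** These are the HMoE models of [3] with the parameters shared across positions, as they are in an attention layer. Our proofs use this sharing. We allow each channel its own score matrix, so the grouping of channels into heads need not be known.

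## 4 Sample Complexity of Multi-head Attention

**Problem setup.** We observe $n$ independent copies of $(X,Y)$, where

$$
Y=f_{G_*}(X)+\xi,\qquad x_0,\dots,x_N\sim\mathcal N(0,I_d),\qquad \xi\sim\mathcal N(0,1),
$$

and the tokens and the noise are independent. Throughout, $N\ge8$.

**Assumptions.** Fix a constant $R\ge1$. For $\kappa\ge1$, let $\mathcal G(\kappa)$ consist of the layers, with any number $m\ge1$ of channels, that satisfy the following for every $c$.

- **(A.1)** $\kappa^{-1}\le|\omega_c|\le\kappa$, $\;R^{-1}\le\|v_c\|\le R$ and $\|M_c\|\le\kappa$.
- **(A.2)** $\sigma_m([v_1,\dots,v_m])\ge\kappa^{-1}$. In particular $m\le d$.
- **(A.3)** $\sigma_4(M_c)\ge\kappa^{-1}$.
- **(A.4)** $\mathbb E[1-p_{c,0}]\ge\kappa^{-1}$.

Condition (A.2) permits the usual choice $m=Hd_v=d$. Condition (A.3) asks for a query–key dimension of at least four. Condition (A.4) excludes heads that attend only to their own position, whose scores are invisible in the output. No condition relates the score matrices of different heads.

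**Loss.** If $G$ and $G'$ have different numbers of channels, put $\mathcal L(G,G')=1$. Otherwise put

$$
\mathcal L(G,G')=\min\Big\{1,\ \min_\pi\max_c\big(|\omega_c-\omega'_{\pi(c)}|+\|v_c-v'_{\pi(c)}\|+\|M_c-M'_{\pi(c)}\|\big)\Big\},
$$

where $\pi$ ranges over permutations.

For the lower bound we take one channel per head, $\omega_h=1$, and distinct nonzero score matrices. Such an ungated layer is determined by its output up to the order of its heads (Appendix B.5). The redundancy described in the introduction is therefore absent.

**Theorem 1.** *Let $H\ge3$ be odd, $d\ge H+8$ and $\beta\in[1/H,1]$. There are layers $G,G'\in\mathcal G(C/\beta)$, each with $H$ one-channel heads, unit output weights and orthonormal value vectors, with the following properties. The $2H$ score matrices are at mutual distance at least $4\beta/H$, and $\|v_h-v'_k\|>0.8$ for all $h,k$. Without a gate,*

$$
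\|f_G-f_{G'}\|_2^2\le CN^2H^2\exp\big(-c_0\sqrt{H/\beta}\big).\tag{1}
$$

*An estimator needs $n\ge c_0(NH)^{-2}\exp(c_0\sqrt{H/\beta})$ samples to do any one of the following with probability $2/3$ under both layers:*

1. *output a vector within $0.4$ of some true value vector;*
2. *output a matrix within $\beta/H$ of some true score matrix;*
3. *predict the output to within $1/4$ at a certain fixed input of norm at most $C\sqrt{H\log(NH)/\beta}$.*

*Inequality (1) and conclusions 1 and 2 also hold with a gate at G4 or G5. They hold with a gate at G3 after the query and key matrices are exchanged.*

The proof is in Appendix A.1. With $\beta=1/H$ and $N$ polynomial in $H$, the bound is $e^{\Omega(H)}$. With $\beta=1$, the scores are of order one, $\kappa$ is a constant, and the bound is $e^{\Omega(\sqrt H)}$.

The construction places the score matrices on a circle. Attention weights are analytic along this circle, so the weights at $H$ equally spaced points can be interpolated from those at the midpoints with very small error. Linear values absorb the interpolation coefficients. This works wherever a gate is placed, provided that each head remains linear in its values.

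## 5 Sample Complexity of Gated Attention

### 5.1 Settings I and II

For an antisymmetric $d\times d$ matrix $A$ and distinct $i,j\in[N]$, define

$$
\Omega^{ij}_A=\nabla_{x_i}^\top A\,\nabla_{x_j}.
$$

These operators do not differentiate the query token. On a single channel, whose index we omit, they have a closed form.

**Lemma 1.** *Let $A_1,\dots,A_k$ be antisymmetric. If $k\ge2$ and $i_1,\dots,i_k\in\{2,\dots,N\}$ are distinct, then*

$$
\Big(\prod_{l=1}^k\Omega^{i_l1}_{A_l}\Big)\sum_jp_j\varphi(t_j)=(-1)^kk!\,\varphi^{(k)}(t_1)\,p_1\prod_{l=1}^k(u^\top A_lv)\,p_{i_l}.\tag{2}
$$

*If $k\ge1$ and $i_1,j_1,\dots,i_k,j_k\in[N]$ are distinct, then*

$$
\Big(\prod_{l=1}^k\Omega^{i_lj_l}_{A_l}\Big)\varphi(z)=\varphi^{(2k)}(z)\prod_{l=1}^k(u^\top A_lv)\,p_{i_l}p_{j_l}(t_{i_l}-t_{j_l}).\tag{3}
$$

The identities hold for every smooth $\varphi$, and their right sides vanish when $\varphi$ is linear. For nonlinear $\varphi$, two matrices built from the value vectors remove all channels but one, whatever the score matrices are. The order of differentiation therefore does not grow with the number of heads. This is the source of the polynomial bounds.

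**Theorem 2.** *In Setting I and in Setting II, all $G,G'\in\mathcal G(\kappa)$ satisfy*

$$
\mathcal L(G,G')\le(dN\kappa)^C\,\|f_G-f_{G'}\|_2.\tag{4}
$$

*Let $G_*\in\mathcal G(\kappa)$, and let $\widehat G_n$ minimize $\sum_{i\le n}(Y_i-f_G(X_i))^2$ over $\mathcal G(\kappa)$. For every $n\ge2$, with probability at least $1-4/n$,*

$$
\mathcal L(\widehat G_n,G_*)\le(dN\kappa)^C\sqrt{\log(n)/n}.\tag{5}
$$

The proof is in Appendix A.2. The bound is global and uniform over the class. It is also polynomial in the norm of the score matrices, although individual attention weights can be exponentially small in that norm.

### 5.2 A polynomial-time algorithm in Setting I

The least squares problem is not convex. For an efficient algorithm we add a condition on the key spaces $K_c=\operatorname{range}(M_c^\top)$.

- **(A.5)** The nonzero singular values of $M_c$, the distance from $v_c$ to $K_c$, and the distances from $v_{c'}$ to $K_c+\mathbb Rv_c$ for $c'\ne c$ are all at least $\kappa^{-1}$.

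These quantities are positive for generic weights whenever $d_k\le d-2$. Key spaces of different heads may overlap or coincide. The layers in Theorem 1 satisfy (A.5).

**Theorem 3.** *In Setting I, suppose that $G_*\in\mathcal G(\kappa)$ satisfies (A.5). There is a randomized algorithm that, given $\kappa$ and $\epsilon\in(0,1)$, uses at most $(dN\kappa/\epsilon)^C$ samples and operations and returns $\widehat G$ with $\mathcal L(\widehat G,G_*)\le\epsilon$ with probability at least $0.9$.*

We count real arithmetic operations and evaluations of elementary functions, and we allow the usual polynomial-time matrix decompositions. The proof is in Appendix A.3. The algorithm finds the number of channels and the value directions by linear algebra. It then finds each score matrix by a weighted logistic regression.

### 5.3 Practical implications

*(I.1) The position of the gate decides the worst-case sample complexity.* It is polynomial for G1 and G2, and exponential for G3, G4, G5 and no gate. The polynomial positions are the two that performed best in [2].

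*(I.2) The separation extends to prediction outside the training distribution.* By (5) and Lemma 4 below, polynomially many samples determine a layer gated at G1 or G2 on all inputs of polynomial norm. By Theorem 1, an ungated layer can need exponentially many samples for a single such input.

## 6 Discussion

The exponential advantage proposed in [3] holds when it is measured in the number of heads. Linear values allow one family of heads to imitate a different family. A nonlinearity between the value and output projections prevents this, with polynomial quantitative bounds.

The results have several limits. The tokens are Gaussian, the model is well specified, and the exponents $C$ are large. Condition (A.2) also constrains the fitted layer, so it excludes the nearly duplicated channels allowed in [3]. Theorem 1 is a worst-case statement about a scalar response. It does not apply when all output coordinates are observed and $W_O$ already separates the heads.

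Two questions remain open. One is an efficient algorithm for Setting II. The other is whether Theorem 2 extends from the activation gates of [3] to the multiplicative gates with separate weights in [2].

# Supplementary Material

Appendix A proves the three theorems, and Appendix B proves the lemmas. Throughout, $D=dN\kappa$, and **$a\lesssim a'$ means $a\le D^Ca'$**.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

**Step 1 (Construction).** Let $J_1,J_2\in\mathbb R^{d\times4}$ embed coordinates $1$–$4$ and $5$–$8$. The head at angle $\alpha$ has $W_Q=J_1$ and $W_K=2\beta(J_1\cos\alpha+J_2\sin\alpha)$. Its score matrix is

$$
M(\alpha)=\beta J_1(J_1\cos\alpha+J_2\sin\alpha)^\top.
$$

For $h\in[H]$, layer $G$ uses the angle $\alpha_h=2\pi h/H$ and layer $G'$ uses $\alpha'_h=\alpha_h+\pi/H$. Since $\|M(\alpha)-M(\alpha')\|=4\beta|\sin((\alpha-\alpha')/2)|$, the score matrices are $4\beta/H$-separated.

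Let $\mathcal V$ be the $H$-dimensional space of real trigonometric polynomials of degree at most $(H-1)/2$. Evaluation on either grid is an isometry from $\mathcal V$ onto $\mathbb R^H$, up to the same factor. Hence there is an orthogonal matrix $L$ with $g(\alpha_h)=\sum_kL_{hk}\,g(\alpha'_k)$ for all $g\in\mathcal V$. It is given by the Dirichlet kernel:

$$
L_{hk}=\frac{\sin(H(\alpha_h-\alpha'_k)/2)}{H\sin((\alpha_h-\alpha'_k)/2)},\qquad |L_{hk}|\le\frac1{H\sin(\pi/(2H))}\le\frac23.
$$

Choose orthonormal $v_1,\dots,v_H$ that vanish in the first eight coordinates, and put $v'_k=\sum_hL_{hk}v_h$. The $v'_k$ are orthonormal, and $\|v_h-v'_k\|^2=2-2L_{hk}\ge2/3$.

Conditions (A.1)–(A.3) and (A.5) hold with $\kappa=C/\beta$. So does (A.4), because $1-p_0\ge\operatorname{sig}(s_1-s_0)$ and $\mathbb E|s_1-s_0|\le C$.

**Step 2 (Analyticity in the angle).** The scores have the form $s_j(\alpha)=\beta(a_j\cos\alpha+a'_j\sin\alpha)$. The coefficients $a_j,a'_j$ depend only on the first eight coordinates of the tokens, and they have uniformly subexponential tails. Both facts remain true with a gate at G4, since $|\varphi(t)|\le C(1+|t|)$. They remain true with a gate at G3 if $W_Q$ and $W_K$ are exchanged.

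Put $\lambda=\sqrt{H/\beta}$ and $\tau=1/(2\beta\lambda)\le1/2$. Outside an event of probability $CNe^{-c_0\lambda}$, we have $|a_j|+|a'_j|\le\lambda$ for all $j$. For $|\operatorname{Im}\alpha|\le\tau$, this gives $|\operatorname{Im}s_j|\le\beta\lambda\sinh\tau<\pi/3$, and therefore

$$
\operatorname{Re}\sum_le^{s_l}\ge\tfrac12\sum_l|e^{s_l}|.
$$

Thus $p_j(\alpha)$ is holomorphic and bounded by $2$ on this strip. Its $l$-th Fourier coefficient has modulus at most $2e^{-\tau|l|}$. The uniform distance $\delta_j$ from $p_j$ to $\mathcal V$ is then at most

$$
8\tau^{-1}e^{-\tau H/2}\le16\sqrt H\,e^{-\lambda/4}.
$$

On the exceptional event we use $\delta_j\le1$.

**Step 3 (The outputs are close).** We have

$$
f_G-f_{G'}=\sum_{j=0}^N\sum_{h=1}^H(v_h^\top x_j)\,r_{jh},\qquad r_{jh}=p_j(\alpha_h)-\sum_kL_{hk}\,p_j(\alpha'_k).
$$

Since $L$ is orthogonal and exact on $\mathcal V$, we have $\sum_hr_{jh}^2\le4H\delta_j^2$. The variables $v_h^\top x_j$ are independent standard Gaussians, and they are independent of the $r_{jh}$. Hence

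$$
\|f_G-f_{G'}\|_2^2\le4H\sum_j\mathbb E\,\delta_j^2\le CN^2H^2e^{-c_0\lambda}.
$$

This proves (1) without a gate and for G3 and G4. It follows for G5 because $\varphi$ is 1-Lipschitz.

**Step 4 (Testing).** The Kullback–Leibler divergence between the two laws of the sample is $n\|f_G-f_{G'}\|_2^2/2$. By Pinsker's inequality, a test that is correct with probability $2/3$ under both laws requires this to be at least $2/9$. A solution to task 1 or 2 gives such a test, by the separations in Step 1.

For task 3, let $x_0=\rho(1,0,\dots,0)^\top+\sum_hv_h$ with $\beta\rho^2=H\log(8NH)$, and let the other tokens be zero. The matrix $L$ fixes the all-ones vector, and so does $L^\top$. The two outputs are therefore $\sum_hp_0(\alpha_h)$ and $\sum_hp_0(\alpha'_h)$, where

$$
p_0(\alpha)=\big(1+Ne^{-\beta\rho^2\cos\alpha}\big)^{-1}.
$$

Since $H$ is odd, $|\cos\alpha|\ge1/H$ on both grids. Each output is thus within $1/8$ of the number of its grid points with positive cosine. The second grid is the first rotated by $\pi$, so these two integers sum to the odd number $H$. The outputs differ by at least $3/4$, and a solution to task 3 also gives a test. ∎

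### A.2 Proof of Theorem 2

**Proof overview.** We first bound the parameter error by a Sobolev norm of $f_G-f_{G'}$. We treat the value directions, the score matrices and the scales in turn. An interpolation inequality then replaces the Sobolev norm by the $L^2$ norm.

The next two lemmas concern a fixed channel of a layer in $\mathcal G(\kappa)$.

**Lemma 2.** *There is an event $\mathcal E$, determined by $x_0$ and the scores, with $\mathbb P(\mathcal E)\gtrsim1$, on which $p_i\gtrsim1$ and $|s_i-s_j|\le2$ for all $i,j\in[8]$.*

We say that a bound written with $\lesssim$ holds *typically* if, for each fixed $\delta>0$, its exponent can be chosen so that it holds with conditional probability at least $1-\delta$ given $\mathcal E$. Any bounded number of typical bounds hold together on a subset of $\mathcal E$ of probability $\gtrsim1$.

**Lemma 3.** *The following bounds hold typically.*

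- *(a) $|Z|\lesssim\|Z\|_2$ for any $Z\in L^2$.*
- *(b) $|Z|\gtrsim\|Z\|_2$ for any polynomial $Z$ in $X$ of bounded degree.*
- *(c) Let $\zeta\in\{t_1,z\}$ and $\psi=\varphi^{(k)}$ with $2\le k\le8$. For any $a,a'\in\mathbb R$ and $R^{-2}\le|\gamma|\le R^2$,*
$$|a\psi(\zeta)-a'\psi(\gamma\zeta)|\gtrsim|a-a'|+|a|\,|\gamma-1|.$$
*In particular, $|\psi(\zeta)|\gtrsim1$.*

Write $\|g\|_{H^k}^2=\sum_{j=0}^k\mathbb E\|\nabla^jg\|^2$.

**Lemma 4.** *Let $G,G'$ satisfy (A.1) and have at most $d$ channels. Put $g=f_G-f_{G'}$ and $F(X)=(D(1+\|X\|))^C$. Then*

$$
|g|\le F\cdot\mathcal L(G,G'),\qquad\|g\|_{H^{16}}\lesssim\mathcal L(G,G'),\qquad\|g\|_{H^8}^2\le C\|g\|_2\|g\|_{H^{16}}.
$$

**Dual bases.** Extend $v_1,\dots,v_m$ by an orthonormal basis $v_{m+1},\dots,v_d$ of their orthogonal complement. Let $e_1,\dots,e_d$ be the dual basis. The singular values of $[e_1,\dots,e_d]$ lie between $1/(R\sqrt d)$ and $\kappa$. We use two facts.

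**(D1)** The factor
$$u^\top(e_i\wedge e_j)v_c=(u^\top e_i)\mathbf 1_{\{c=j\}}-(u^\top e_j)\mathbf 1_{\{c=i\}}$$
vanishes unless $c\in\{i,j\}$. A product of operators as in Lemma 1 that uses both $e_i\wedge e_j$ and $e_k\wedge e_l$ therefore annihilates every channel outside $\{i,j\}\cap\{k,l\}$.

**(D2)** If $\sigma_4(M)\ge1/\kappa$ and $|I|\le3$, then some $i\notin I$ satisfies $\operatorname{dist}(Me_i,\operatorname{span}\{Me_l:l\in I\})\gtrsim1$. Indeed, projecting all the columns $Me_i$ onto this span gives a matrix of rank at most three, whereas $\sigma_4(M[e_1,\dots,e_d])\gtrsim1$.

Define $v'_i$ and $e'_i$ in the same way for $G'$. Put $\eta=\|f_G-f_{G'}\|_{H^8}$. Steps 1–3 show that

$$
\mathcal L(G,G')\lesssim\eta.\tag{6}
$$

Since $\mathcal L\le1$, we may assume that $\eta$ is smaller than any fixed negative power of $D$.

**Step 1 (Matching the value directions).** Fix a channel $c$ of $G$. By (D2), there are distinct $i,j\neq c$ with $\|M_ce_i\|,\|M_ce_j\|\gtrsim1$. Put

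$$
A_1=e_i\wedge e_c,\qquad A_2=e_j\wedge e_c.\tag{7}
$$

These matrices remove all other channels of $G$. For channel $c$, the factors $u_c^\top A_1v_c=x_0^\top M_ce_i$ and $u_c^\top A_2v_c=x_0^\top M_ce_j$ have $L^2$ norm $\gtrsim1$.

Expand $v_c=\sum_{a=1}^d\tau_av'_a$. Let $a$ and $a'$ index the largest and second largest coefficients in absolute value, so that $|\tau_a|\gtrsim1$. Apply (D2) to $M_c$ and the basis $(e'_i)$. Use it first with $I=\{a,a'\}$ to obtain an index $l$, and then with $I=\{a,a',l\}$ to obtain $l'$. Put

$$
A_3=e'_l\wedge e'_a,\qquad A_4=e'_{l'}\wedge e'_{a'}.
$$

By (D1), these matrices remove every channel of $G'$. The factor

$$
u_c^\top A_3v_c=x_0^\top M_c(\tau_ae'_l-\tau_le'_a)
$$

has $L^2$ norm $\gtrsim|\tau_a|$. Similarly, $\|u_c^\top A_4v_c\|_2\gtrsim|\tau_{a'}|$.

Apply the four operators with matrices $A_1,\dots,A_4$ to $f_G-f_{G'}$. Use the token pairs $(2,1),(3,1),(4,1),(5,1)$ in Setting I, and $(1,2),(3,4),(5,6),(7,8)$ in Setting II. The result $Z$ has $\|Z\|_2\lesssim\eta$, so typically $|Z|\lesssim\eta$. Only channel $c$ of $G$ contributes to $Z$. Applying Lemmas 2 and 3 to each factor in (2) or (3) shows that typically $|Z|\gtrsim|\tau_{a'}|$. Hence $|\tau_{a'}|\lesssim\eta$, and so

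$$
\|v_c-\tau_av'_a\|\lesssim\eta.
$$

The index $a$ belongs to a channel of $G'$. Otherwise we could replace $A_4$ by $e'_{l'}\wedge e'_a$ and still remove all of $G'$. The same argument would then give $1\lesssim\eta$, a contradiction.

By (A.2), two channels of $G$ cannot receive the same index $a$. Thus $m\le m'$, and by symmetry $m=m'$. After relabelling,

$$
\|v'_c-\gamma_cv_c\|\lesssim\eta,\qquad\text{where }\gamma_c=\pm\|v'_c\|/\|v_c\|.
$$

Replace every $v'_c$ by $\gamma_cv_c$. This moves $G'$ by $\lesssim\eta$ and preserves (A.1). By Lemma 4, we still have $\|f_G-f_{G'}\|_{H^8}\lesssim\eta$. From here on we use only (A.1) for $G'$.

**Step 2 (Score matrices).** The matrices (7) now isolate channel $c$ in both layers, and we drop its index. For $\ell\in\{4,5\}$, apply the two operators with token pairs $(2,1),(\ell,1)$ in Setting I, and $(1,2),(3,\ell)$ in Setting II. Lemma 1 gives

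$$
\|B_\ell\,(Wp_\ell-W'p'_\ell)\|_2\lesssim\eta,\tag{8}
$$

where

$$
W=\omega\,(u^\top e_i)(u^\top e_j)\,q\,\varphi^{(k)}(\zeta),\qquad W'=\omega'\gamma^k\,(u'^\top e_i)(u'^\top e_j)\,q'\,\varphi^{(k)}(\gamma\zeta').
$$

The remaining symbols are as follows, with $q'$ and $\zeta'$ obtained by replacing $p$ with $p'$.

| | $k$ | $q$ | $\zeta$ | $B_\ell$ |
|---|---|---|---|---|
| Setting I | $2$ | $p_1p_2$ | $t_1$ | $2$ |
| Setting II | $4$ | $p_1p_2p_3$ | $\sum_rp_rt_r$ | $(t_1-t_2)(t_3-t_\ell)$ |

Neither $W$ nor $W'$ depends on $\ell$. Typically $|B_\ell|\gtrsim1$ and $|Wp_\ell|\gtrsim1$, so (8) typically gives

$$
\Big|\frac{W'p'_\ell}{Wp_\ell}-1\Big|\lesssim\eta\qquad(\ell=4,5).
$$

Divide the two ratios and take logarithms. The factors $W,W'$ and the softmax denominators cancel, leaving

$$
|x_0^\top(M-M')(x_4-x_5)|\lesssim\eta.
$$

The polynomial on the left has $L^2$ norm $\sqrt2\,\|M-M'\|$. Lemma 3(b) gives $\|M-M'\|\lesssim\eta$.

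**Step 3 (Scales).** Replace every $M'_c$ by $M_c$. By Lemma 4, (8) still holds, and now $u'=u$, $p'=p$ and $\zeta'=\zeta$. After dividing by the common factors, typically

$$
|\omega\,\varphi^{(k)}(\zeta)-\omega'\gamma^k\varphi^{(k)}(\gamma\zeta)|\lesssim\eta.
$$

Lemma 3(c) gives $|\omega-\omega'\gamma^k|+|\omega||\gamma-1|\lesssim\eta$. Hence $|\gamma-1|+|\omega-\omega'|\lesssim\eta$, which proves (6).

**Step 4 (Removing the derivatives).** For the original pair $G,G'$, inequality (6) and Lemma 4 give

$$
\mathcal L(G,G')^2\lesssim\|f_G-f_{G'}\|_{H^8}^2\lesssim\|f_G-f_{G'}\|_2\;\mathcal L(G,G').
$$

This proves (4).

**Step 5 (Least squares).** The class $\mathcal G(\kappa)$ is compact, so $\widehat G_n$ exists. We may assume that $n/\log n$ exceeds a large fixed power of $D$, since otherwise (5) follows from $\mathcal L\le1$.

Take an $n^{-2}$-net of $\mathcal G(\kappa)$ in the metric $\mathcal L$ whose log-cardinality is $\lesssim\log n$. For $G$ in the net, put $\Delta=f_G-f_{G_*}$. Lemma 4 and (4) give $\|\Delta\|_4\lesssim\|\Delta\|_2$. Write $\|\cdot\|_{(n)}$ and $\langle\cdot,\cdot\rangle_{(n)}$ for the empirical norm and inner product. The lower-tail inequality for nonnegative variables gives

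$$
\mathbb P\big(\|\Delta\|_{(n)}^2<\tfrac12\|\Delta\|_2^2\big)\le\exp\Big(-\frac{n\|\Delta\|_2^4}{8\|\Delta\|_4^4}\Big)\le e^{-n/D^C}.
$$

Given the inputs, $\langle\xi,\Delta\rangle_{(n)}$ is a centred Gaussian with variance $\|\Delta\|_{(n)}^2/n$. By union bounds and Markov's inequality, with probability at least $1-4/n$ the following hold throughout the net:

$$
\|\Delta\|_2^2\le2\|\Delta\|_{(n)}^2,\qquad\langle\xi,\Delta\rangle_{(n)}\lesssim\|\Delta\|_{(n)}\sqrt{\tfrac{\log n}n},\qquad\|F\|_{(n)}^2\lesssim n,\qquad\|\xi\|_{(n)}^2\le n.
$$

Take the net point nearest to $\widehat G_n$. Optimality of $\widehat G_n$ gives $\|\xi-\Delta\|_{(n)}\le\|\xi\|_{(n)}+n^{-2}\|F\|_{(n)}$. Squaring yields

$$
\|\Delta\|_{(n)}^2\lesssim\|\Delta\|_{(n)}\sqrt{\log(n)/n}+1/n.
$$

Thus $\|\Delta\|_2\lesssim\sqrt{\log(n)/n}$. Inequality (4) and the triangle inequality give (5). ∎

### A.3 Proof of Theorem 3

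Write $f=f_{G_*}$. Let $\delta=\epsilon^2D^{-C_0}$ for a sufficiently large constant $C_0$. We use two standard tools.

*Estimating derivatives.* Let $\Omega$ be a product of boundedly many of our operators. Let $g$ be smooth, with derivatives up to the order of $\Omega$ bounded by $(D(1+\|X\|))^C$. Gaussian integration by parts gives

$$
\mathbb E[g\,\Omega f]=\mathbb E[Y\,\Omega^*g],
$$

where $\Omega^*$ replaces each coordinate derivative $\partial_x$ by $x-\partial_x$. Since $\|Y\Omega^*g\|_2\lesssim1$, a sample mean of polynomial size estimates this expectation to within $\delta$. We use fresh samples for each of polynomially many estimates. By Chebyshev's inequality, all are accurate with probability $0.99$.

*Estimating subspaces.* Suppose that the nonzero singular values of a matrix are $\gtrsim1$. From an estimate of the matrix with error $\lesssim\delta$, thresholding the singular values gives the orthogonal projectors onto its range and kernel with error $\lesssim\delta$ [20].

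Let $\Lambda$ be the space of antisymmetric matrices, with inner product $\frac12\operatorname{tr}(A^\top B)$. Put

$$
w_c=u_c\wedge v_c,\qquad\mathcal W_c=\{u\wedge v_c:u\in K_c\},\qquad\mathcal S^k_c=\operatorname{Sym}^k(\mathcal W_c),\qquad\mathcal S^k=\sum_c\mathcal S^k_c\subset\Lambda^{\otimes k}.
$$

Then $\langle A,w_c\rangle=u_c^\top Av_c$. By (A.5), $\|u\wedge v_c\|\ge\|u\|/\kappa$ on $K_c$. Hence $\dim\mathcal W_c\ge4$, and $w_c$ is a Gaussian vector in $\mathcal W_c$ whose covariance eigenvalues are $\gtrsim1$. We abbreviate $w^{\otimes k}$ to $w^k$. All spaces below have dimension $\lesssim1$.

**Step 1 (The summands are independent).** Let $T=\sum_cT_c$ with $T_c\in\mathcal S_c^2$. We claim that $\|T_c\|\lesssim\|T\|$.

Write $T_c=\sum_l\lambda_l(y_l\wedge v_c)^2$ with $y_l\in K_c$, and put $\mu_{ij}=\sum_l\lambda_l(y_l^\top e_i)(y_l^\top e_j)$. Then

$$
T_c=\sum_{i,j\ne c}\mu_{ij}\,(v_i\wedge v_c)\otimes(v_j\wedge v_c).
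$$

If $i\neq j$, or if $i=j>m$, then (D1) gives $\mu_{ij}=\langle T,(e_i\wedge e_c)\otimes(e_j\wedge e_c)\rangle$. So $|\mu_{ij}|\lesssim\|T\|$ in these cases.

For $i\le m$ with $i\ne c$, (A.5) gives a vector $y\perp K_c+\mathbb Rv_c$ with $y^\top v_i=1$ and $\|y\|\le\kappa$. Expanding $y=\sum_j(y^\top v_j)e_j$ and using $y^\top y_l=0$, we get

$$
\mu_{ii}=-\sum_{j\ne i,c}(y^\top v_j)\,\mu_{ij}.
$$

This proves the claim.

Let $\Pi_c$ be the projector onto $\mathcal S_c^2$ that vanishes on the other summands and on $(\mathcal S^2)^\perp$. We have shown that $\|\Pi_c\|\lesssim1$. The map $\Pi_c\otimes I$ extracts the $c$-th summand of an element of $\mathcal S^4$.

**Step 2 (Finding $\mathcal S^4$ and $\mathcal S^2$).** The function $\varphi^{(6)}$ has finitely many real zeros, by (10) in Appendix B.3. So there is a nonzero polynomial $\chi$ with $\chi\varphi^{(6)}\ge0$. Let $\mathcal P$ be the space of polynomials in $(x_0,x_1)$ of degree at most $6+\deg\chi$, with the $L^2$ norm.

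By (2) with $k=6$, we can estimate the linear map $\mathcal T:\Lambda^{\otimes2}\otimes\mathcal P\to\Lambda^{\otimes4}$ defined by

$$
\mathcal T(B\otimes g)=\sum_c\omega_c\,\mathbb E\big[g\,\varphi^{(6)}(t_{c,1})\,p_{c,1}\cdots p_{c,7}\,\langle B,w_c^2\rangle\,w_c^4\big].
$$

Its range lies in $\mathcal S^4$. Fix $c$ and take $B=A_1\otimes A_2$ from (7). For $T\in\mathcal S_c^4$, take $g=\chi(t_{c,1})\langle B,w_c^2\rangle\langle T,w_c^4\rangle$, so that $\|g\|_2\lesssim\|T\|$. Then $\mathcal T(B\otimes g)=\omega_c\Gamma_cT$, where $\Gamma_c$ is self-adjoint on $\mathcal S_c^4$ and

$$
\langle T,\Gamma_cT\rangle=\mathbb E\big[(\chi\varphi^{(6)})(t_{c,1})\,p_{c,1}\cdots p_{c,7}\,\langle B,w_c^2\rangle^2\langle T,w_c^4\rangle^2\big]\gtrsim\|T\|^2.
$$

For the last inequality, note that the integrand is nonnegative. The top Hermite component of $\langle T,w_c^4\rangle$ has norm $\gtrsim\|T\|$. Lemmas 2 and 3 therefore show that the integrand is $\gtrsim\|T\|^2$ on an event of probability $\gtrsim1$.

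Together with Step 1, this shows that every $T\in\mathcal S^4$ has a preimage of norm $\lesssim\|T\|$. So $\mathcal T$ has range $\mathcal S^4$, and its nonzero singular values are $\gtrsim1$. We obtain the orthogonal projector $P_4$ onto $\mathcal S^4$ with error $\lesssim\delta$.

View elements of $\Lambda^{\otimes4}$ as matrices acting on $\Lambda^{\otimes2}$. The map $T\otimes B\mapsto(P_4T)B$ has range in $\mathcal S^2$, and it sends $w^4\otimes w^2$ to $w^2$ for unit $w\in\mathcal W_c$. By Step 1 and the spectral decomposition in each $\mathcal S_c^2$, its range is $\mathcal S^2$ and its nonzero singular values are $\gtrsim1$. This gives the orthogonal projector $P_2$ onto $\mathcal S^2$ with error $\lesssim\delta$.

**Step 3 (Separating the channels).** For a matrix $Q$ acting on $\Lambda^{\otimes2}$, define the linear map

$$
\mathcal C(Q)=\big(Q-P_2QP_2,\ \ T\mapsto Q(P_4T)-(P_4T)Q^\top\big).
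$$

Each $\Pi_c$ lies in its kernel, as one checks on the spanning tensors $T=w^4$.

Conversely, suppose that $\|\mathcal C(Q)\|\le\theta$. For unit $w\in\mathcal W_c$, take $T=w^4$ and apply the resulting matrix to $w^2$. This gives

$$
\|Qw^2-\lambda(w)w^2\|\le\theta,\qquad\lambda(w)=\langle w^2,Qw^2\rangle.
$$

For orthonormal $w,w'\in\mathcal W_c$, put $w_\pm=(w\pm w')/\sqrt2$. Apply $Q$ to the identity $w_+^2+w_-^2=w^2+w'^2$, and take the inner product with $w^2-w'^2$. We obtain $|\lambda(w)-\lambda(w')|\le6\theta$.

Any two unit vectors of $\mathcal W_c$ are orthogonal to a third. So there is a number $\lambda_c$ with $\|(Q-\lambda_c)w^2\|\le13\theta$ for all unit $w\in\mathcal W_c$. Also $\|Q(I-P_2)\|\le\theta$. The spectral decomposition in each $\mathcal S_c^2$ and Step 1 now give

$$
\Big\|Q-\sum_c\lambda_c\Pi_c\Big\|\lesssim\theta.
$$

Thus $\ker\mathcal C=\operatorname{span}\{\Pi_c\}$, and the nonzero singular values of $\mathcal C$ are $\gtrsim1$. We obtain $m$, and the projector onto this kernel with error $\lesssim\delta$.

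Project a standard Gaussian matrix onto the kernel, and write the result as $Q=\sum_c\lambda_c\Pi_c$. Each $\lambda_c$, and each difference $\lambda_c-\lambda_{c'}$, is Gaussian with standard deviation at least $1/\|\Pi_c\|$. With probability $0.99$, the numbers $0,\lambda_1,\dots,\lambda_m$ are therefore separated by $\gtrsim1$, and the computed matrix is within $\lesssim\delta$ of $Q$. The resolvent

$$
(\lambda-Q)^{-1}=\sum_c\frac{\Pi_c}{\lambda-\lambda_c}+\frac{I-\sum_c\Pi_c}{\lambda}
$$

has norm $\lesssim1/\operatorname{dist}(\lambda,\{0,\lambda_1,\dots,\lambda_m\})$. So the computed eigenvalues form clusters of radius $\lesssim\delta$. Contour integration shows that the spectral projectors of the nonzero clusters approximate the $\Pi_c$ with error $\lesssim\delta$.

Finally, consider the linear map $y\mapsto((y\wedge\cdot)\otimes I)\Pi_c$, where $y\wedge\cdot$ is exterior multiplication from $\Lambda$ to $\bigwedge^3\mathbb R^d$. It annihilates $v_c$. For unit $y\perp v_c$, choose $u\in K_c$ orthogonal to $y$ and $v_c$, scaled so that $w=u\wedge v_c$ is a unit vector. Then $\Pi_cw^2=w^2$ and $\|y\wedge w\|=1$. The kernel of the map is therefore $\mathbb Rv_c$, and its other singular values are at least one.

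We have recovered, with error $\lesssim\delta$, unit vectors $\bar v_c$ such that $v_c=\gamma_c\bar v_c$ and $R^{-1}\le|\gamma_c|\le R$.

**Step 4 (Score matrices).** From now on let $(e_i)$ be the dual basis built from the $\bar v_c$. The basis computed from the estimates is within $\lesssim\delta$ of an exact one, for a suitable orthonormal completion. Using the computed vectors changes each expectation below by $\lesssim\delta$, so we argue with the exact ones.

Fix $c$ and put $\psi=\varphi^{(4)}$. For $\ell\in\{5,6\}$, define

$$
\Xi_\ell=\frac1{24}\sum_{\substack{i,j\ne c\\ i\ne j}}\Omega^{21}_{e_i\wedge e_c}\Omega^{31}_{e_i\wedge e_c}\Omega^{41}_{e_j\wedge e_c}\Omega^{\ell1}_{e_j\wedge e_c}.
$$

By (2) and (D1), with all quantities referring to channel $c$,

$$
\Xi_\ell f=\omega_c\gamma_c^4\,\psi(t_1)\,U\,p_\ell,\qquad U=p_1p_2p_3p_4\sum_{\substack{i,j\ne c\\ i\ne j}}(u^\top e_i)^2(u^\top e_j)^2.\tag{9}
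$$

Here $U\ge0$, and typically $U\gtrsim1$ by (D2).

Put $Z=x_0(x_5-x_6)^\top$. For each $(\omega,\gamma)$ in a $\delta$-grid of the possible values of $(\omega_c,\gamma_c)$, we can estimate

$$
\Phi(M)=\mathbb E\Big[\omega\,\psi(\gamma\bar v_c^\top x_1)\,\big\{\operatorname{sig}(\langle M,Z\rangle)\,(\Xi_5f+\Xi_6f)-\Xi_5f\big\}\,Z\Big].
$$

Since $p_5/(p_5+p_6)=\operatorname{sig}(\langle M_c,Z\rangle)$, at the true pair $(\omega_c,\gamma_c)$ this equals

$$
\Phi_*(M)=\omega_c^2\gamma_c^4\,\mathbb E\Big[\psi(t_1)^2\,U\,(p_5+p_6)\,\big\{\operatorname{sig}(\langle M,Z\rangle)-\operatorname{sig}(\langle M_c,Z\rangle)\big\}\,Z\Big].
$$

On the ball $\|M\|\le\kappa$ we claim that

$$
\|\Phi_*(M)\|\le L\|M-M_c\|,\qquad\langle\Phi_*(M),M-M_c\rangle\ge\mu\|M-M_c\|^2,
$$

with $L=D^C$ and $\mu=D^{-C}$. The first bound holds because the sigmoid is Lipschitz.

For the second, put $\Delta=\langle M-M_c,Z\rangle$ and note that the integrand is nonnegative. On $\mathcal E$ we have $|\langle M_c,Z\rangle|\le2$, so the difference of sigmoids times $\Delta$ is at least $c_0\min\{\Delta^2,1\}$. Typically $|\Delta|\gtrsim\|M-M_c\|$ and the other factors are $\gtrsim1$. Since $\|M-M_c\|\le2\kappa$, the claim follows.

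Start at zero and iterate $M\leftarrow M-(\mu/L^2)\widehat\Phi(M)$, projecting onto the ball after each step. At the grid point nearest to the truth, $\|\widehat\Phi(M)-\Phi_*(M)\|\lesssim\delta$. Each step then multiplies the distance to $M_c$ by at most $(1-\mu^2/L^2)^{1/2}$ and adds $\lesssim\delta$. After $D^C\log(1/\delta)$ steps the distance is $\lesssim\delta$.

Running this at every grid point gives a polynomial-size list of candidate channels. At least one is within $\lesssim\delta$ of channel $c$.

**Step 5 (Selection).** For a candidate with output $\tilde f$, put

$$
J=\sum_{\ell=5,6}\|\Xi_\ell\tilde f-\Xi_\ell f\|_2^2.
$$

Expanding the square, we can estimate $J$ up to an additive term common to all candidates. The candidate with the smallest estimate has $J\lesssim\delta$.

By (9), this is a bound of the form (8) with $\eta=\sqrt\delta$, $B_\ell=1$, $\ell\in\{5,6\}$ and $W=\omega_c\gamma_c^4\psi(t_1)U$. The ratio argument in Step 2 of Appendix A.2 gives $\|M-M_c\|\lesssim\sqrt\delta$. After replacing $M$ by $M_c$, typically

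$$
\big|\omega_c\gamma_c^4\,\psi(t_1)-\omega\gamma^4\,\psi\big((\gamma/\gamma_c)\,t_1\big)\big|\lesssim\sqrt\delta.
$$

Lemma 3(c) gives $|\omega-\omega_c|+|\gamma-\gamma_c|\lesssim\sqrt\delta$.

We do this for every channel. For large $C_0$, the resulting loss is at most $\epsilon$. The total cost is polynomial in $D/\delta$. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 1

Fix $x_0$ and regard the channel as a function of the variables $s_j,t_j$. Then $\nabla_{x_j}=u\,\partial_{s_j}+v\,\partial_{t_j}$ for $j\ge1$. Since $A$ is antisymmetric,

$$
\Omega_A^{ij}=(u^\top Av)\,\mathcal D^{ij},\qquad\mathcal D^{ij}=\partial_{s_i}\partial_{t_j}-\partial_{t_i}\partial_{s_j}.
$$

For (2), expand $\prod_l\mathcal D^{i_l1}$. Every term contains $k$ derivatives in the $t$ variables, and it annihilates $\sum_jp_j\varphi(t_j)$ unless they all act on the same variable. Since $k\ge2$ and the $i_l$ are distinct, that variable must be $t_1$. The surviving term is

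$$
\varphi^{(k)}(t_1)\,\partial_{s_{i_1}}\cdots\partial_{s_{i_k}}p_1=(-1)^kk!\,\varphi^{(k)}(t_1)\,p_1\prod_lp_{i_l}.
$$

For (3), let $q$ be a product of $r$ attention weights with indices other than $i,j$. For smooth $\psi$,

$$
\partial_{s_i}\partial_{t_j}[\psi(z)q]=p_ip_jq\,\big[(t_i-z)\psi''(z)-(r+1)\psi'(z)\big].
$$

Subtracting the same expression with $i$ and $j$ exchanged gives

$$
\mathcal D^{ij}[\psi(z)q]=p_ip_jq\,(t_i-t_j)\,\psi''(z).
$$

Later operators do not differentiate the earlier factors $t_i-t_j$, so (3) follows by induction. ∎

### B.2 Proof of Lemma 2

Put $\rho=1/(2\kappa N)$, and let $\tilde p\ge p_1$ be the weight of token $1$ after tokens $2,\dots,8$ are deleted. By (A.4) and exchangeability, $\mathbb E\tilde p\ge2\rho$. Hence $\mathbb P(\tilde p\ge\rho)\ge\rho$.

The variables $g_j=s_j/\|u\|$, $j\in[N]$, are independent standard Gaussians, independent of $x_0$. Put $T=\sqrt{2\log(8/\rho)}$ and $B=2\kappa/\sqrt\rho$. Each of the events $|g_1|>T$ and $\|u\|>B$ has probability at most $\rho/4$. So the event

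$$
\{\tilde p\ge\rho,\ |g_1|\le T,\ \|u\|\le B\}
$$

has probability at least $\rho/2$. It does not involve $g_2,\dots,g_8$.

Let $\mathcal E$ require in addition that $|g_j-g_1|\le1/B$ for $2\le j\le8$. Given $x_0$ and the other scores, these seven conditions are independent. Each has probability at least $c_0B^{-1}e^{-(T+1)^2/2}\gtrsim1$, so $\mathbb P(\mathcal E)\gtrsim1$.

On $\mathcal E$ we have $|s_j-s_1|\le1$ for $j\in[8]$. It follows that $1/p_1\le1/\rho+7e$ and $p_j\ge p_1/e$. ∎

### B.3 Proof of Lemma 3

Part (a) follows from Markov's inequality and $\mathbb P(\mathcal E)\gtrsim1$. Part (b) follows in the same way from the Carbery–Wright inequality [18]. It states that a nonzero polynomial $Z$ of degree at most $r$ in Gaussian variables satisfies $\mathbb P(|Z|\le\theta\|Z\|_2)\le Cr\theta^{1/r}$.

For (c), put $g(t)=a\psi(t)-a'\psi(\gamma t)$ and $\Delta=|a-a'|+|a||\gamma-1|$. We may assume $\Delta>0$. For each of the three activations,

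$$
\psi(t)=\frac{Q(e^{\lambda(t+b)})}{(1+e^{\lambda(t+b)})^{k+1}},\tag{10}
$$

where $Q$ is a nonzero polynomial and $\lambda\in\{1,2\}$. This function has poles, and all of them lie on the line $\operatorname{Re}t=-b$.

**Step 1 (A lower bound on a fixed interval).** Put $h_\gamma(t)=(\psi(\gamma t)-\psi(t))/(\gamma-1)$, with $h_1(t)=t\psi'(t)$. Then

$$
g=(a-a')\,\psi(\gamma\,\cdot)-a(\gamma-1)\,h_\gamma.
$$

The functions $\psi(\gamma\,\cdot)$ and $h_\gamma$ are linearly independent. For $\gamma\ne1$, this holds because $b\ne0$, so the poles of $\psi$ and $\psi(\gamma\,\cdot)$ lie on different lines. For $\gamma=1$, the poles of $h_1$ have higher order than those of $\psi$.

Both functions depend continuously on $\gamma$ in $C[-1,1]$, and $\gamma$ ranges over a fixed compact set. Hence $\sup_{[-1,1]}|g|\ge c_0\Delta$.

**Step 2 (Sublevel sets).** We use the Turán–Nazarov inequality [19]. For $p(t)=\sum_{l=1}^ra_le^{\lambda_lt}$ with real $\lambda_l$, an interval $I$, and a measurable $E\subset I$ of positive measure, it states that

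$$
\sup_I|p|\le e^{|I|\max_l|\lambda_l|}\big(C|I|/|E|\big)^{r-1}\sup_E|p|.
$$

Let $I=[-B,B]$ with $B=C\sqrt{\log D}\ge1$. Multiply $g$ by the denominators of $\psi(t)$ and $\psi(\gamma t)$ in (10). On $I$, their product lies between $1$ and $e^{CB}\lesssim1$. The result is an exponential polynomial with boundedly many terms and bounded exponents. By Step 1 and the inequality above, for $0<\theta<1$,

$$
\big|\{t\in I:|g(t)|\le\theta\Delta\}\big|\lesssim\theta^{1/C}.\tag{11}
$$

**Step 3 (The distribution of $\zeta$).** We have $|\zeta|\le\max_j|t_j|$. For a large enough constant in $B$, the probability of $\zeta\notin I$ given $\mathcal E$ is therefore as small as we wish.

Given $x_0$ and the scores, $t_1,\dots,t_N$ are independent Gaussians with variance

$$
\nu^2=\frac{\|u\|^2\|v\|^2-(u^\top v)^2}{\|u\|^2}.
$$

The numerator is a quadratic polynomial in $x_0$ with mean at least $\|v\|^2\sigma_2(M)^2$. By (a) and (b), typically $\nu\gtrsim1$.

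Both this event and $\mathcal E$ are determined by $x_0$ and the scores. On their intersection, $\zeta$ is conditionally Gaussian with variance at least $\nu^2p_1^2\gtrsim1$, so its conditional density is $\lesssim1$. Taking $\theta$ to be a sufficiently small negative power of $D$ in (11) proves (c). The last assertion is the case $a=1$, $a'=0$, $\gamma=1$. ∎

### B.4 Proof of Lemma 4

The partial derivatives of the softmax, and the derivatives of $\varphi$ of positive order, are bounded at each fixed order. Also $|\varphi(t)|\le C(1+|t|)$. On the convex set $|\omega|\le\kappa$, $\|v\|\le R$, $\|M\|\le\kappa$, every derivative of a channel of order at most $17$ in the tokens and parameters is therefore bounded by $(D(1+\|X\|))^C$. The first two claims follow from the mean value theorem when $\mathcal L<1$, and from the triangle inequality when $\mathcal L=1$.

For the third claim, let $g=\sum_rg_r$ be the decomposition into Hermite degrees. Then

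$$
\mathbb E\|\nabla^jg\|^2=\sum_rr(r-1)\cdots(r-j+1)\,\|g_r\|_2^2.
$$

So $\|g\|_{H^k}^2$ is comparable to $\sum_r(1+r)^k\|g_r\|_2^2$, with constants depending only on $k$. The claim follows from the Cauchy–Schwarz inequality. ∎

### B.5 Identifiability of the ungated layers

This is proved in [11] for three tokens. The repeated-token substitution from that paper also gives it at our fixed length. Consider ungated layers with $\omega_h=1$, nonzero $v_h$, and distinct nonzero $M_h$. Put $x_1=x_0+\tau y$, and let all other tokens equal $x_0$. Then

$$
f_G-f_G\big|_{\tau=0}=\tau\sum_h\frac{v_h^\top y}{1+Ne^{-\tau a_h}},\qquad a_h=x_0^\top M_hy.
$$

Suppose that two such layers agree almost everywhere, and hence everywhere. For generic $(x_0,y)$, the distinct score matrices occurring in either layer give distinct nonzero numbers $a$. The poles of $(1+Ne^{-\tau a})^{-1}$ lie on the line $\operatorname{Re}\tau=(\log N)/a$, so these functions of $\tau$ are linearly independent. Comparing their coefficients for generic $y$ shows that the two layers have the same pairs $(M_h,v_h)$. ∎
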